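# A Short Proof of the Risk Bound for Multiscale Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Willett–Nowak risk bound for penalized likelihood estimation with piecewise polynomials of order $r$ on recursive dyadic partitions. The density is assumed to be bounded above and away from zero, and to belong to $B^\alpha_\tau(L_\tau([0,1]))$ with $0<\alpha\le r$ and $1/\tau=\alpha+1/2$. The squared Hellinger risk for the binned density is then $O((\log^2 n/n)^{2\alpha/(2\alpha+1)})$. The proof has two parts: a union bound combined with random rounding, and a thresholding construction of one good partition. Its only imported estimate is the Whitney bound for approximation on uniform partitions. It applies directly to the estimator with real coefficients and the originally stated penalty.

**Keywords:** nonparametric estimation, penalized likelihood, Besov spaces

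## I. DENSITY ESTIMATION

Willett and Nowak [1] estimate a density by pruning a dyadic tree and fitting a nonnegative polynomial on each leaf. Their main theorem states that this procedure attains the minimax rate over Besov classes up to a logarithmic factor. A free-degree version is developed in [2]. The purpose of this paper is to prove the main theorem of [1] with less machinery.

### A. Relation to Earlier Risk Bounds

The proof in [1] rests on two substantial results. One is the Li–Barron inequality [3], in the form given by Kolaczyk and Nowak [4]. The other is the free-knot approximation theorem for Besov spaces, due to Petrushev [5]. To connect them, the free-knot approximant is transferred to the bins by a Haar expansion, its knots are shifted, its Chebyshev coefficients are quantized, and its pieces are subdivided dyadically. The resulting six error terms are then balanced against the penalty. Moreover, the risk inequality used there concerns a finite family and twice the penalty, whereas the estimator in the theorem has real coefficients and the undoubled penalty.

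Related analyses concern other estimators. Cohen and Le Pennec [6] use bracketing entropy for squares of polynomials. Akakpo [7] treats a least-squares criterion under the strict inequality $\alpha>1/\tau-1/2$.

### B. A Simplified Analysis

The proof below invokes neither the Li–Barron inequality nor the free-knot theorem. The approximant is built on the dyadic tree from the start and is never quantized, so the conversion steps and the six-term optimization disappear. The stochastic error is controlled by one union bound, without chaining.

The key observation is that a coarse lattice suffices for this union bound. Let $\delta^2$ be the target risk. Unbiased rounding of the coefficients to multiples of $\delta$ costs only $O(n\delta^2)$ in a regularized log likelihood. Since $1/\delta$ is smaller than $\sqrt n$ by a power of $n$, the stated penalty of $\frac12\log n$ per coefficient pays for the lattice.

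The individual devices are known:

- Weighted union bounds for penalized likelihood go back to Barron and Cover [8].
- Random rounding is used by Barron, Huang, Li and Luo [9] and by Chatterjee and Barron [10]. The latter also note that Rényi exponents near one reduce the factor two in the penalty. These works are the closest to our stochastic argument.
- An auxiliary penalty that is later absorbed into the loss appears in Brinda and Klusowski [11].
- Mixing a candidate with the true density is standard; see Birgé and Massart [12].
- The approximation argument combines tree thresholding, as in [13], with Hedberg's method of balancing two geometric series [14].

Sections II and III define the problem and the estimator, and Section IV states the result. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

Let $Y_1,\dots,Y_n$, $n\ge2$, be independent with density $f$ on $[0,1]$. Divide $[0,1]$ into $N=2^{\lceil\log_2n\rceil}$ equal bins, so that $n\le N<2n$. We identify a probability vector on the bins with its histogram density. The target of estimation is $\bar f$, the function obtained by averaging $f$ over each bin. For a histogram density $g$, put
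$$A(g,\bar f)=\int\sqrt{g\bar f},\qquad H^2(g,\bar f)=\int\Big(\sqrt g-\sqrt{\bar f}\Big)^2=2-2A(g,\bar f).$$

The seminorm of $B^\alpha_\tau(L_\tau([0,1]))$ is given by
$$|f|_B^\tau=\int_0^\infty t^{-\alpha\tau}\,\omega_d(f,t)_\tau^\tau\,\frac{dt}{t},$$
where $\omega_d$ is the modulus of smoothness of order $d=\lfloor\alpha\rfloor+1$.

We use one standard fact about this space. For $0<\tau<\infty$ and any integer $k>\alpha>0$,
$$\sum_I|I|^{-\alpha\tau}\inf_{\deg p<k}\int_I|f-p|^\tau\le C(\alpha,\tau,k)\,|f|_B^\tau,\tag{1}$$
where $I$ ranges over all dyadic subintervals of $[0,1]$. This is Whitney's estimate on uniform partitions, summed over scales; see [15], or [7, Proposition 2] in dimension one. It involves neither adaptive partitions nor the $L_2$ norm.

## III. MULTISCALE DENSITY ESTIMATION

Fix an integer $r\ge1$. A recursive dyadic partition (RDP) is obtained from $[0,1]$ by successive bisections, none of which splits a bin. There are at most $4^m$ RDPs with $m$ intervals, because a binary tree with $m$ leaves is described by $2m-1$ bits.

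An RDP $\mathcal P$ with $m$ intervals and a vector $\theta\in\mathbb R^{mr}$ define a step function $q_{\mathcal P,\theta}$. If $I\in\mathcal P$ consists of $K$ bins, the values on those bins are
$$\sum_{j<r}\theta_{I,j}(i/K)^j,\qquad i=0,\dots,K-1.$$

Let $\mathcal F_n$ consist of all such functions that are nonnegative and integrate to one. Each is regarded as carrying its partition, and its penalty is
$$\operatorname{pen}(g)=\operatorname{pen}(\mathcal P)=(2m-1)\log2+\frac{mr}{2}\log n.$$
The penalized likelihood estimator of [1] is any measurable choice of
$$\hat f\in\arg\min_{g\in\mathcal F_n}\Big\{-\sum_{i=1}^n\log g(Y_i)+\operatorname{pen}(g)\Big\}.\tag{2}$$
The sum differs from the multinomial log likelihood of the bin counts by a term independent of $g$. The minimum is attained by compactness.

## IV. UPPER BOUNDS ON ESTIMATION ERROR

The risk in [1] is $R(\hat f,f)=N^{-1}\mathbb E\,H^2(p_{\hat f},p_f)$, where $p_{\hat f}$ and $p_f$ are the multinomial laws of the counts. Read literally, this quantity never exceeds $2/N$. The substantive assertion, which [1] uses to obtain its $L_1$ bound, concerns the logarithm of the affinity. The following statement includes both.

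**Theorem 1.** *Let $0<\alpha\le r$ and $1/\tau=\alpha+1/2$. Suppose that the density $f$ satisfies $|f|_B\le M$ and $0<C_\ell\le f\le C_u$. Then, for every $n\ge2$, the estimator (2) satisfies*
$$\max\big\{R(\hat f,f),\ \mathbb E H^2(\hat f,\bar f)\big\}\le\mathbb E\big[-2\log A(\hat f,\bar f)\big]\le C\Big(\frac{\log^2n}{n}\Big)^{\frac{2\alpha}{2\alpha+1}},\tag{3}$$
*where $C$ depends only on $\alpha,r,M,C_\ell,C_u$.*

The inequality $\|\hat f-\bar f\|_1\le2H(\hat f,\bar f)$ and Jensen's inequality give the following consequence.

**Corollary 1.** *Under the same assumptions,*
$$\mathbb E\|\hat f-\bar f\|_1\le C\Big(\frac{\log^2n}{n}\Big)^{\frac{\alpha}{2\alpha+1}}.$$

*Remark on the index $\tau$.* The statement in [1] prints $1/\tau=r+1/2$. For $\alpha=r$ this is our hypothesis. For $\alpha<r$ it must be read as $1/\tau=\alpha+1/2$, because otherwise no estimator attains the Hellinger rate uniformly over Besov balls.

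To see this, perturb the uniform density on $J=\lfloor N^{1-\alpha\tau}/2\rfloor$ disjoint pairs of bins. On each pair, add a rescaled smooth bump of height $1/2$ to one bin and subtract it from the other, choosing the orientation at random. Then $\omega_d(f,t)_\tau^\tau\le C(J/N)\min(1,Nt)^{d\tau}$, so $|f|_B$ stays bounded. For $N\ge4$, each pair is empty with probability at least $1/16$, and in that case the data carry no information about its orientation. The average squared Hellinger risk is therefore at least of order $J/N\asymp n^{-\alpha\tau}$. With the printed index this is $n^{-2\alpha/(2r+1)}$, which is of larger order than the bound in (3).

## V. CONCLUSIONS

For Besov densities bounded above and away from zero, the risk bound follows from two facts. Every candidate far from the truth has a poor penalized likelihood, and one explicit candidate has a good one. Both can be proved directly for the model over which the estimator is computed, so the estimator needs neither quantization nor a larger penalty.

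## APPENDIX

Throughout, the constants $c,C>0$ and those implied by $\lesssim$ depend only on $\alpha,r,M,C_\ell,C_u$. So does the meaning of "large $n$". Set
$$s=\frac{2\alpha}{2\alpha+1}=\alpha\tau=1-\frac\tau2,\qquad\varepsilon=\frac{\log n}{\sqrt n},\qquad\delta=\varepsilon^s.$$
Thus $\delta^2$ is the rate in (3), and $n\delta^2=\varepsilon^{-\tau}\log^2n\gtrsim\log n$.

### I. PROOF OF THE RISK BOUND THEOREM

Write $\Lambda(g)=\sum_i\log(g/\bar f)(Y_i)$, allowing the value $-\infty$. Functions that are constant on bins have the same expectation under $f$ and $\bar f$.

**Lemma 1.** *For large $n$, with probability at least $1-1/n$, every $g\in\mathcal F_n$ satisfies*
$$\Lambda(g)-\operatorname{pen}(g)\le-cnH^2(g,\bar f)+Cn\delta^2.$$

**Lemma 2.** *For large $n$, there is a nonrandom $h\in\mathcal F_n$ with*
$$C_\ell/4\le h\le4C_u,\qquad\|h-\bar f\|_2\lesssim\delta,\qquad\operatorname{pen}(h)\lesssim n\delta^2.$$

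**Proof of Theorem 1.** Abbreviate $A=A(\hat f,\bar f)$. The two multinomial laws have affinity $A^n$. The first inequality in (3) therefore follows from $1-x\le-\log x$ and $n\le N$.

Since $\hat f\le N$, we have $\sqrt{\hat f}\ge\hat f/\sqrt N$, and hence always
$$-2\log A\le\log(N/C_\ell).\tag{4}$$
It is thus enough to treat large $n$. By Lemma 2,
$$\mathbb E\,e^{-\Lambda(h)}=\Big(1+\int\frac{(\bar f-h)^2}{h}\Big)^n\le e^{Cn\delta^2}.$$
By (2) and Markov's inequality, with probability at least $1-1/n$,
$$\Lambda(\hat f)-\operatorname{pen}(\hat f)\ge\Lambda(h)-\operatorname{pen}(h)\ge-Cn\delta^2.$$
Lemma 1 now gives $H^2(\hat f,\bar f)\lesssim\delta^2$ with probability at least $1-2/n$. On that event, $-2\log A=-2\log(1-H^2/2)\lesssim\delta^2$. By (4), the complementary event contributes at most $(2/n)\log(N/C_\ell)\lesssim\delta^2$ to the expectation. ∎

**Proof of Lemma 1.** Fix $b\in(1/2,1)$ with $b^2>s$. For a function $q\ge-r\delta$ that is constant on bins, define
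$$u_q=1-b+b\,q/\bar f,\qquad S(q)=b\sum_i\log u_q(Y_i)-n\log\int u_q^b\,\bar f.$$
For large $n$ we have $u_q\ge(1-b)/2$. By independence, $\mathbb E\,e^{S(q)}=1$.

Let $g=q_{\mathcal P,\theta}\in\mathcal F_n$ have $m$ pieces, and write $H^2=H^2(g,\bar f)$. We bound $S(g)$ from below and from above.

*Step 1: Lower bound.* Put $v=g/\bar f$ and $u=u_g$. The weighted arithmetic–geometric mean inequality gives
$$u\ge v^b,\qquad u^b\le(2b-1)u+(2-2b)\sqrt u.$$
Also,
$$|\sqrt u-1|=\frac{b|v-1|}{\sqrt u+1}\ge\frac b2\,|\sqrt v-1|.$$
Since $\int u\bar f=1$, it follows that
$$\int u^b\bar f\le1-(1-b)\int(\sqrt u-1)^2\bar f\le1-c_0H^2,\qquad c_0=\frac{b^2(1-b)}4.$$
Consequently,
$$S(g)\ge b^2\Lambda(g)+c_0nH^2.\tag{5}$$

*Step 2: Size of the coefficients.* The coefficients representing $g$ can be chosen so that
$$\|\theta_I\|_1\lesssim|I|^{-1}\int_Ig\qquad(I\in\mathcal P).\tag{6}$$
Indeed, let $I$ have $K$ bins and let $p$ be the polynomial with coefficients $\theta_I$. The right side of (6) is a Riemann sum for $\int_0^1|p|\gtrsim\|\theta_I\|_1$, with error at most $r\|\theta_I\|_1/K$. This proves (6) when $K$ exceeds a constant depending on $r$. For each of the finitely many remaining $K$, choose $\theta_I$ by a fixed linear right inverse, defined on the range, of the map from coefficients to bin values.

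Now sum (6), using $g\le2C_u+2(\sqrt g-\sqrt{\bar f})^2$ and $|I|^{-1}\le2n$. This gives $\|\theta\|_1\lesssim m+nH^2$. For a small enough constant $\eta>0$, therefore,
$$\eta\|\theta\|_1-m\le\tfrac12c_0nH^2.\tag{7}$$

*Step 3: Union bound.* For each RDP $\mathcal P$ with $m$ intervals and each $\theta'\in\delta\mathbb Z^{mr}$, put
$$W(\mathcal P,\theta')=b^2\operatorname{pen}(\mathcal P)+\eta\|\theta'\|_1-m.$$
Because $1/\delta\le n^{s/2}$ and $s<b^2$, for large $n$ we have
$$\sum_{\mathcal P,\theta'}e^{-W(\mathcal P,\theta')}\le\sum_{m\ge1}\Big[4e\Big(1+\frac2{\eta\delta}\Big)^rn^{-b^2r/2}\Big]^m\le1.$$
By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$S(q_{\mathcal P,\theta'})\le W(\mathcal P,\theta')+\log n\tag{8}$$
for all these pairs with $q_{\mathcal P,\theta'}\ge-r\delta$. Fix a sample for which this holds.

*Step 4: Rounding.* Round each coordinate of $\theta$ randomly to an adjacent multiple of $\delta$, preserving its mean. Call the result $\theta'$, put $q=q_{\mathcal P,\theta'}$, and let $\mathbb E'$ denote expectation over the rounding. Then
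$$|q-g|\le r\delta,\qquad\mathbb E'q=g,\qquad\mathbb E'\|\theta'\|_1=\|\theta\|_1.$$
The last identity holds because rounding never crosses zero. The first shows that $q\ge-r\delta$, so (8) applies to $q$.

The logarithm has bounded second derivative on $[(1-b)/2,\infty)$. Taylor's formula therefore gives $\mathbb E'\log u_q\ge\log u_g-C\delta^2$ at every point. The remaining term $-n\log\int u_q^b\bar f$ of $S(q)$ is convex in $q$. By Jensen's inequality, followed by (8) and (7),
$$S(g)\le\mathbb E'S(q)+Cn\delta^2\le b^2\operatorname{pen}(g)+\tfrac12c_0nH^2+\log n+Cn\delta^2.$$
Comparison with (5) proves the lemma. ∎

### II. DISCRETE APPROXIMATION ERROR BOUND

**Proof of Lemma 2.** Take $k=r$ if $\alpha<r$, and $k=r+1$ if $\alpha=r$. For every dyadic interval $I$, including those shorter than a bin, let $p_I$ be a best $L_\tau(I)$ approximation to $f$ of degree less than $k$. Put
$$e_I=\Big(\frac1{|I|}\int_I|f-p_I|^\tau\Big)^{1/\tau},\qquad G=\sum_I|I|^{-\alpha\tau}e_I^\tau\,\mathbf 1_I.$$
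Since $1-\alpha\tau=\tau/2$, estimate (1) says that
$$\int G=\sum_I\big(|I|^{1/2}e_I\big)^\tau\lesssim1.\tag{9}$$

*Step 1: The partition.* Call $I$ *marked* if $|I|^{1/2}e_I>\varepsilon$. By (9), there are $O(\varepsilon^{-\tau})$ marked intervals. Starting from $[0,1]$, bisect every interval that is longer than a bin and contains a marked interval, possibly itself.

Each marked interval causes at most $\log_2N$ bisections. The resulting RDP therefore has $O(\varepsilon^{-\tau}\log n)$ leaves, and its penalty is $O(\varepsilon^{-\tau}\log^2n)=O(n\delta^2)$. On leaves that are single bins we use $\bar f$ itself, with no error. Call the other leaves *long*.

*Step 2: The error.* Equivalence of quasi-norms on polynomials of degree less than $k$, together with rescaling, gives
$$\sup_I|p|^\tau\lesssim|I|^{-1}\int_I|p|^\tau.$$
Hence, for each child $I'$ of $I$,
$$\sup_{I'}|p_{I'}-p_I|\lesssim e_I+e_{I'}.\tag{10}$$
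The same equivalence and the optimality of $p_I$ give $|p_I(t)-f(t)|^\tau\lesssim|I|^{-1}\int_I|f-f(t)|^\tau$ for $t\in I$. By Lebesgue's differentiation theorem, $p_I(t)\to f(t)$ for almost every $t$ as $I$ shrinks to $t$.

A long leaf $Q$ contains no marked interval. For $t\in I\subseteq Q$ we therefore have
$$e_I\le\min\big\{\varepsilon|I|^{-1/2},\ G(t)^{1/\tau}|I|^\alpha\big\}.$$
Telescoping (10) gives, for almost every $t\in Q$,
$$|f(t)-p_Q(t)|\lesssim\sum_{j\in\mathbb Z}\min\big\{\varepsilon2^{j/2},\ G(t)^{1/\tau}2^{-j\alpha}\big\}\lesssim\delta\sqrt{G(t)}.$$
The last bound follows by splitting the sum at $2^j=G(t)\varepsilon^{-\tau}$ into two geometric series. By (9),
$$\sum_{Q\text{ long}}\int_Q|f-p_Q|^2\lesssim\delta^2.\tag{11}$$
For $\alpha<r$ the polynomials already have degree less than $r$. For $\alpha=r$, first apply the degree reduction given at the end of the proof.

*Step 3: Positivity and normalization.* On polynomials of degree less than $r$, consider the functional
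$$p\longmapsto\int_0^1\operatorname{dist}\big(p(t),[C_\ell,C_u]\big)^2\,dt.$$
It is continuous and tends to infinity with $\|p\|$. It is positive on the closed set of polynomials that take a value outside $(C_\ell/2,2C_u)$ somewhere in $[0,1]$. It is therefore at least some constant $\kappa>0$ on that set.

By rescaling, if $p_Q$ leaves $(C_\ell/2,2C_u)$ on $Q$, then $\int_Q|f-p_Q|^2\ge\kappa|Q|$. Replace each such $p_Q$ by the constant $1\in[C_\ell,C_u]$. Since $\int_Q|f-1|^2\le C_u^2|Q|$, the bound (11) is preserved.

Let $h_0$ consist of the bin averages of these polynomials on long leaves, and equal $\bar f$ elsewhere. The bin averages of a polynomial form a polynomial of the same degree in the bin index, and averaging contracts $L_2$. Thus $h_0$ has the form $q_{\mathcal P,\theta}$, with
$$C_\ell/2\le h_0\le2C_u,\qquad\|h_0-\bar f\|_2\lesssim\delta.$$
In particular $\int h_0=1+O(\delta)$. For large $n$, the density $h=h_0/\int h_0$ has all the required properties.

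*Degree reduction, needed only when $\alpha=r$.* Let $\lambda_I$ be the coefficient of $t^r$ in $p_I$. Boundedness of $f$ gives $|\lambda_{[0,1]}|\lesssim1$, and (10) gives $|\lambda_{I'}-\lambda_I|\lesssim|I|^{-r}(e_I+e_{I'})$. Here $\tau<1$, so summing $\tau$-th powers along the ancestors of $Q$ yields
$$|\lambda_Q|^\tau\lesssim1+G(t)\qquad(t\in Q).$$

Bisect each long leaf $Q$ uniformly until its pieces $I$ are bins or satisfy $|\lambda_Q|^\tau|I|\le\varepsilon^\tau$. The number of added leaves is at most
$$2\varepsilon^{-\tau}\sum_Q|\lambda_Q|^\tau|Q|\lesssim\varepsilon^{-\tau},$$
so the penalty bound is preserved. On single bins use $\bar f$, as before. On each longer piece $I$, with left endpoint $a$, subtract $\lambda_Q(t-a)^r$ from $p_Q$. The degree drops below $r$, and the change is at most
$$|\lambda_Q||I|^r\le\delta|\lambda_Q|^{\tau/2}\lesssim\delta\sqrt{1+G(t)}.$$
By (9), the bound (11) holds for the refined partition, and Step 3 applies. ∎
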